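# Independent Noise Matches Correlated Noise for Smooth Convex Learning, but Not at a Constant Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing proofs that correlated noise improves private learning compare it with a particular way of using independent noise. We compare it with the best way: an arbitrary optimizer that sees independently noised minibatch gradients. For convex objectives with bounded Hessian trace and a constant batch size, we show that the best dimension-free privacy error is $\tilde\Theta((n\sqrt\rho)^{-4/7})$, while correlated noise achieves $\tilde O((n\sqrt\rho)^{-2/3})$. The gap disappears when the batch size may vary. We give a single-pass optimizer with independent noise whose privacy term is optimal, up to a universal constant, among all $\rho$-zCDP algorithms. Its statistical term is optimal up to a subpolynomial factor. For nonsmooth losses the gap survives every optimizer and batch schedule: on maxima of polynomially many affine functions, at constant $\rho$, the excess risk is $\tilde\Theta(n^{-1/3})$ with independent noise and $\tilde O(n^{-1/2})$ with correlated noise.

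## 1 Introduction

DP-SGD protects training data by adding fresh Gaussian noise to each minibatch of clipped gradients (Abadi et al., 2016). DP-FTRL correlates the noise over time, so that later steps cancel part of what earlier steps added (Kairouz et al., 2021; Denisov et al., 2022). Choquette-Choo et al. (2024) quantified the benefit for linear regression. At a fixed learning rate, the stationary error scales with the dimension under independent noise, and with the trace of the Hessian under suitably correlated noise.

This comparison holds the optimizer fixed. Yet step sizes, momentum, averaging and preconditioning of the noisy gradients cost no privacy, and in a single pass neither does the choice of batch sizes. Does correlated noise beat **every optimizer** that uses independent noise? Or can a **better optimizer** replace it? We show that both happen, depending on the batch schedule and on smoothness.

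### 1.1 Problem Setup and Background

We observe $n$ i.i.d. examples and minimize $F(\theta)=\mathbb E f(\theta;z)$ over $\mathbb R^d$. Each $f(\cdot\,;z)$ is convex and $G$-Lipschitz, and $\nabla f$ is a fixed choice of subgradient. We assume that $F$ has a minimizer with $\|\theta_\star\|\le R$. The goal is excess risk $\mathbb EF(\hat\theta)-F(\theta_\star)\le\alpha$, where $\alpha\le GR$. Privacy is $\rho$-zCDP (Bun and Steinke, 2016) with respect to zeroing out one example, and $\sigma=(2\rho)^{-1/2}$. The letters $c,C$ denote positive universal constants.

**Definition 1.1.** An *independent-noise method* proceeds in rounds. In round $t$ it chooses a model $\theta_t$, a batch size $b_t$ and a clip norm $C_t$ as arbitrary randomized functions of earlier responses. It receives
$$\frac1{b_t}\Big(\sum_{z\in \mathcal B_t}\mathsf{clip}\big(\nabla f(\theta_t;z),C_t\big)+\sigma C_tw_t\Big),$$
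where $\mathcal B_t$ consists of the next $b_t$ unused examples and $w_t\sim\mathcal N(0,I_d)$ is fresh. After using at most $n$ examples, it outputs any point of $\mathbb R^d$. We write $\mathsf{Grad}(\theta,b)$ for a response with clip norm $G$.

Every example enters one Gaussian mechanism, so the whole transcript is $\rho$-zCDP. This holds for nonconvex losses too.

We measure the effect of noise on the objective by
$$\psi(s)=\sup_\theta\ \mathbb E_{w\sim\mathcal N(0,I_d)}\big[F(\theta+sw)-F(\theta)\big],$$
and consider objectives with
$$\psi(s)\le WGs+\tfrac12\Lambda s^2\quad\text{for all }s\ge0.\tag{1}$$
Two classes are of particular interest.

- **Bounded trace, $\mathcal S(\Lambda)$:** $\nabla F$ is Lipschitz and $\mathsf{Tr}[\nabla^2F]\le\Lambda$ almost everywhere. Then $F$ is $\Lambda$-smooth, and the heat equation gives (1) with $W=0$. Logistic regression and the Huber-type objective of clipped linear regression are examples, with $\Lambda=\mathsf{Tr}[\mathbb E\,xx^\top]$.
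- **Max-affine, $\mathcal A(m)$:** each loss is a maximum of at most $m$ affine functions with slopes of norm at most $G$. Then (1) holds with $W=\sqrt{2\ln m}$ and $\Lambda=0$. Multiclass and structured hinge losses are examples.

All bounds use the two ratios
$$N=GR/\alpha,\qquad K=\Lambda R^2/\alpha .$$
On $\mathcal S(\Lambda)$, $K$ is an effective dimension: at most $K$ Hessian eigenvalues exceed $\alpha/R^2$. *Sample complexity* means the number of examples that suffices in every dimension $d$.

The following benchmarks come from standard arguments, given in §A.

**Proposition 1.2.**

(a) Under (1), averaged DP-FTRL with batch size one has excess risk at most $\alpha$ whenever $n\ge C\big(N^2+\sigma(N\sqrt K+WN^2)\ln(en)\big)$.

(b) If $\sigma\ge1$ and $N,K\ge C$, every $\rho$-zCDP algorithm has sample complexity at least $c\sigma N\sqrt K$ on $\mathcal S(\Lambda)$.

Even without privacy, $\Omega(N^2)$ examples are needed (Nemirovski and Yudin, 1983).

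### 1.2 Motivation

**Known comparisons fix the update rule:** Kairouz et al. (2021), Koloskova et al. (2023) and Choquette-Choo et al. (2024) analyze specific gradient methods; see Pillutla et al. (2025) for a survey. These results leave open what other uses of the same noisy gradients can achieve.

**Known dimension-free rates use other resources:** They rely on many passes, random projections, or hiding the intermediate models (Song et al., 2021; Arora et al., 2022; Li et al., 2022; Ma et al., 2022; Chen et al., 2025). The exponent $2/3$ appears for linear models in Arora et al. and Chen et al. Feldman et al. (2020) use growing batches in a single pass, with a privacy proof that needs convexity and hidden iterates.

**Oracle lower bounds do not settle the question:** The closest lower bound is due to Menart and Nikolov (2025). For nonsmooth losses in high dimension, they show that $\Omega(\sigma\sqrt d\,N^2)$ gradients are needed with general per-batch private oracles, and more when batches are small. Proposition 1.2(a) with $W=\sqrt d$ has the same order. Their bound therefore gives no separation once the batch size is tuned.

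### 1.3 Our Contributions

**Table 1.** Sample complexity for $\sigma\ge1$, $C\le K\le cN^4$, and $C\sigma N^3\le m\le\mathrm{poly}(\sigma N)$. The last two rows refer to the best optimizer, and $1\le Q\le\exp(O((\ln\ln N)^2))$.

| Method | $\mathcal S(\Lambda)$ | $\mathcal A(m)$ |
|---|---|---|
| Any private algorithm | $\Omega(N^2+\sigma NK^{1/2})$ | $\Omega(N^2)$ |
| Correlated noise | $\tilde O(N^2+\sigma NK^{1/2})$ | $\tilde O(\sigma N^2)$ |
| Independent noise, constant batch size | $\tilde\Theta(N^2+\sigma NK^{3/4})$ | $\tilde\Theta(\sigma N^3)$ |
| Independent noise, any batch sizes | $\Theta(QN^2+\sigma NK^{1/2})$ | $\tilde\Theta(\sigma N^3)$ |

**Independent noise attains the optimal privacy term:** Our optimizer needs no noise correlation, amplification or hidden state, and its privacy term has no logarithmic factor (§2).

**A tight separation at constant batch size:** Correlated noise saves a factor $\tilde\Theta(K^{1/4})$ in the privacy term against the best optimizer (§3.1).

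**A tight separation for nonsmooth losses:** It saves a factor $\tilde\Theta(N)$, even against adaptive batch sizes and clip norms (§3.2).

## 2 Matching Correlated Noise on Smooth Objectives

### 2.1 Conceptual Overview: Replacing Many Gradients by One

Take $T$ steps of size $\eta$ with batches of size $b$. The accumulated noise has standard deviation $\sqrt T\,\eta\sigma G/b$ per coordinate. One step of size $\tau=T\eta$ with a batch of size $Tb$ uses the same data, and its noise is $\sqrt T$ times smaller. Up to a logarithm, this is the gain that correlated noise offers.

The long step is stable if its gradient is taken at the proximal point, where $h=\nabla F(y-\tau h)$. We therefore use small batches to *locate* that point, and large batches to *estimate* the gradient there.

Locating the point is another private optimization problem, so the construction is recursive. Under bounded trace, estimating $h$ to accuracy $\gamma$ has a privacy cost of order $\sigma G\sqrt{\Lambda\tau}/\gamma$ examples. An accelerated scheme reduces this task to $T$ subproblems, with parameters of order $(\tau/t^2,\gamma\sqrt T)$ for $t\le T$. Their costs add up to only an $O(\ln T/\sqrt T)$ fraction of the original cost. The costs of the levels thus form a convergent series.

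### 2.2 The Algorithm and Its Guarantee

Let $F$ be $L$-smooth. Set $J=1+\lceil\log_2\max\{1,LR^2/\alpha\}\rceil$. The integers $T_0,T_1,\dots$ are specified in §B.4.

**Algorithm 1.** Output $\mathsf{Locate}_0\big(0,\ R^2/\alpha,\ \alpha/(2R)\big)$.

$\mathsf{Locate}_i(y,\tau,\gamma)$:

1. If $\gamma\ge G$, return $y$.
2. Set $\tau_j=2^{1-j}\tau$ and $\gamma_j=\gamma/(6j(j+1))$ for $j\le J$. Set $\tau_{J+1}=0$ and $y_1=y$.
3. For $j=1,\dots,J$, set $y_{j+1}=y_j-(\tau_j-\tau_{j+1})\,\mathsf{Estimate}_i(y_j,\tau_j,\gamma_j)$.
4. Return $y_{J+1}$.

$\mathsf{Estimate}_i(y,\tau,\gamma)$:

1. Set $x_0=y$, $p_0=0$, $T=\min\{T_i,\lceil16G^2/\gamma^2\rceil\}$ and
$$b=\left\lceil\frac{16G^2}{T\gamma^2}+\frac{\sigma}{\sqrt T}\Big(\frac{128WG^2}{\gamma^2}+\frac{12G\sqrt{\Lambda\tau}}{\gamma}\Big)\right\rceil.$$
2. For $t=1,\dots,T$, with $\lambda_t=2/(t+1)$, set
$$\begin{aligned}
\hat y_t&=(1-\lambda_t)x_{t-1}+\lambda_t\big(y-(1-\lambda_t)\tau p_{t-1}\big),\\
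x_t&=\mathsf{Locate}_{i+1}\big(\hat y_t,\ \lambda_t^2\tau,\ \gamma\sqrt T/4\big),\\
p_t&=(1-\lambda_t)p_{t-1}+\lambda_t\,\mathsf{Grad}(x_t,b).
\end{aligned}$$
3. Return $p_T$.

All batch sizes and coefficients are determined before any data is seen.

**Theorem 2.1.** Suppose $F$ is $L$-smooth and satisfies (1). Let $\ell=\ln(16+N+LR^2/\alpha)$. Algorithm 1 is an independent-noise method with excess risk at most $\alpha$. The number of examples it uses satisfies
$$\begin{aligned}
n&\le C\sigma N\sqrt K+e^{C\ln^2\ell}\,N^2&&\text{if }W=0,\\
n&\le C\sigma N\sqrt K+e^{C\sqrt{\ell\ln\ell}}\,(1+\sigma W)N^2&&\text{if }W>0.
\end{aligned}$$

The proof is in §B.

**Optimality:** On $\mathcal S(\Lambda)$, the term containing $\sigma$ matches Proposition 1.2(b). When that term dominates, no private algorithm improves on independent noise by more than a constant. More generally, if $LR^2/\alpha\le\mathrm{poly}(N)$, the theorem recovers all of Proposition 1.2(a) up to a factor $N^{o(1)}$.

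**Origins of the components:** $\mathsf{Estimate}$ is a form of accelerated proximal extragradient (Güler, 1992; Monteiro and Svaiter, 2013). The halving in $\mathsf{Locate}$ is recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). The multiscale batches resemble tree aggregation (Dwork et al., 2010). What we add is the mutual recursion, with an analysis that charges the Gaussian noise only through $\psi$ and never through its norm.

## 3 Separations That Hold for Every Optimizer

Both lower bounds hide a low-dimensional problem in a random subspace. We show that every optimizer then behaves like a linear method whose coefficients do not depend on the problem (Lemma C.1). Arjevani and Shamir (2016) studied such *oblivious* methods as a restricted class. Here the noise forces the restriction.

### 3.1 Smooth Objectives

**Theorem 3.1.** Let $\sigma\ge1$, $C\le K\le cN^4$ and $d\ge(nN)^C$. Suppose an independent-noise method has batch sizes $b_1,\dots,b_T$ fixed in advance, and has excess risk at most $\alpha$ on all of $\mathcal S(\Lambda)$. Then
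$$\sum_{t=1}^Tb_t^2\ge c\,\sigma^2N^2K\qquad\text{and}\qquad T\ge\frac{c\sqrt K}{\ln^{3/2}(40nK)}.\tag{2}$$
In particular, a constant batch size requires $n\ge c\,\sigma NK^{3/4}/\ln^{3/4}(\sigma N)$. Conversely, accelerated DP-SGD with a constant batch size succeeds with $n\le C(N^2+\sigma NK^{3/4})$.

We prove the lower bound in §C.2 and the upper bound in §D.

With $G,R,\Lambda$ fixed, these bounds give the exponents $4/7$ and $2/3$ in the abstract. The gap also appears in the total sample complexity at constant $\rho$. For $K=N^2$, it is $N^{5/2}$ against $N^2$, up to logarithms.

**Uneven batches are necessary:** We have $\sum_tb_t^2\le n\max_tb_t$. So a predetermined schedule that succeeds with $n=O(\sigma N\sqrt K)$ must put a constant fraction of the data into one batch, while still taking $\tilde\Omega(\sqrt K)$ rounds.

### 3.2 Nonsmooth Objectives

**Theorem 3.2.** Let $\sigma>0$, $N\ge C$, $m\ge C(1+\sigma)N^3$ and $d\ge((\sigma+\sigma^{-1})N)^C$. Every independent-noise method with excess risk at most $\alpha$ on all of $\mathcal A(m)$ has $n\ge c\sigma N^3$. Minibatch DP-SGD succeeds with $n\le C(N^2+\sigma N^3\sqrt{\ln m})$.

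The proofs are in §C.3 and §A. The hard instance is related to that of Menart and Nikolov (2025).

**Multiple epochs:** All examples in the hard instance are identical. The lower bound therefore holds for any sampling scheme and any number of epochs, with $n$ counting gradient evaluations and $\sigma$ the noise multiplier actually used.

**Changing the loss:** The theorem concerns subgradients of the given loss. Suppose the learner may replace the maximum by a softmax at temperature $\alpha/\ln m$. This changes the loss by at most $\alpha$, preserves $W$, and gives $L\le G^2\ln m/\alpha$. For $m=\mathrm{poly}(N)$, Theorem 2.1 then needs only $(1+\sigma)N^{2+o(1)}$ examples.

## 4 Conclusion

Correlated noise has a polynomial advantage over every optimizer when the batch size is constant, or when training uses subgradients of a nonsmooth loss. For smooth convex objectives with bounded Hessian trace, a multiscale batch schedule removes the advantage in the privacy term.

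Algorithm 1 has very large constants and is not a practical proposal. We do not know whether its subpolynomial overheads are necessary. Our lower bounds assume that each batch is evaluated at one model, so they do not cover privatized gradient differences. Constrained and nonconvex problems remain open.

# Appendix

## A Proofs of the Benchmarks

**A regret bound:** Consider $\theta_0=0$ and $\theta_{t+1}=\theta_t-\eta(\hat g_t+\tilde w_t)$. Here $\hat g_t$ is the average subgradient of a fresh batch, and the noise is independent of the data. Suppose $\xi_t=-\eta\sum_{i<t}\tilde w_i$ is $\mathcal N(0,s_t^2I)$ with $s_t\le s$.

The points $\theta_t-\xi_t$ follow online gradient descent, so
$$\sum_{t<T}\langle\hat g_t,\theta_t-\xi_t-\theta_\star\rangle\le\frac{R^2}{2\eta}+\frac{\eta TG^2}2.$$
By convexity, the $t$-th term has expectation at least $\mathbb EF(\theta_t)-\mathbb EF(\theta_\star+\xi_t)$. With $\eta=R^2/(\alpha T)$ and $T\ge2N^2$, the average iterate therefore has excess risk at most
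$$\tfrac34\alpha+\psi(s).\tag{3}$$

**Proof of Proposition 1.2(a):** Take $T=n$, and use the Taylor coefficients of $(1-x)^{1/2}$ as noise coefficients (Fichtenberger et al., 2023). The inverse noise matrix and the noise prefix sums both have coefficients $\binom{2k}k4^{-k}\le(k+1)^{-1/2}$.

DP-FTRL is $\rho$-zCDP when its noise multiplier is $\sigma$ times the largest column norm of the inverse matrix (Denisov et al., 2022). Hence $s\le\eta\sigma G\ln(en)=\sigma NR\ln(en)/n$. By (1), the assumed sample size gives $\psi(s)\le\alpha/4$. ∎

**Upper bound in Theorem 3.2:** With independent noise, $T=\lceil2N^2\rceil$ and batch size $b$, we can take $s=\eta\sigma G\sqrt T/b\le\sigma R/b$. Apply (3) with $b=\lceil4\sigma N\sqrt{2\ln m}\rceil$. ∎

**Proof of Proposition 1.2(b):** Let $d=\lfloor K/20\rfloor$ and $p=20/N$. Choose $v$ uniformly from $e^{cd}$ points of norm $R$ with pairwise distances at least $R$. Each loss is $G\sqrt{R^2+\|\theta-v\|^2}$ with probability $p$, and zero otherwise. The Hessian trace of $F$ is at most $pGd/R\le\Lambda$.

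Any point at distance at least $R/2$ from $v$ has excess risk at least $0.11pGR\ge2\alpha$. An accurate algorithm therefore identifies $v$ with probability at least $1/2$.

By group privacy (Bun and Steinke, 2016), the output on a dataset with $k$ nonzero losses has KL divergence at most $\rho k^2$ from the output on the zero dataset. The mutual information between $v$ and the output is thus at most $\rho(n^2p^2+np)$. Fano's inequality requires this to be at least $cd$. Since $\rho\le1/2$, we get $np\ge c\sigma\sqrt d$. ∎

## B Proof of Theorem 2.1

Part 1 states an invariant for each routine. Parts 2 and 3 prove the invariants by induction over the recursion tree. Part 4 shows, independently of the invariants, that the tree is finite, and counts the examples.

### B.1 Part 1: Setup and Invariants

The function $\psi$ is convex and nonnegative, with $\psi(0)=0$. Hence $\psi(s)$ and $\psi(s)/s$ are nondecreasing. Adding two independent Gaussians one after the other gives
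$$\psi\big(\sqrt{s_1^2+s_2^2}\big)\le\psi(s_1)+\psi(s_2),\qquad\text{and so}\qquad\psi(as)\le\lceil a^2\rceil\psi(s).\tag{4}$$

Let $F_\tau(y)=\min_x\{F(x)+\|x-y\|^2/(2\tau)\}$ be the Moreau envelope, with $F_0=F$. For $\tau>0$ it is convex and $1/\tau$-smooth. Moreover, $h=\nabla F_\tau(y)$ if and only if $h=\nabla F(y-\tau h)$. For this $h$, it follows that
$$\nabla F_{\tau'}\big(y-(\tau-\tau')h\big)=h\qquad(0\le\tau'\le\tau).\tag{5}$$

Shifting the minimizer in the definition of $F_\tau$ by $sw$ shows that $\mathbb EF_\tau(a+sw)-F_\tau(a)\le\psi(s)$. A convex $1/\eta$-smooth function $H$ satisfies
$$\|\nabla H(a')-\nabla H(a)\|^2\le\tfrac2\eta\big(H(a')-H(a)-\langle\nabla H(a),a'-a\rangle\big).$$
So whenever $F_\tau$ is $1/\eta$-smooth,
$$\mathbb E\|\nabla F_\tau(a+sw)-\nabla F_\tau(a)\|^2\le2\psi(s)/\eta.\tag{6}$$

**Lemma B.1.** The following hold for every call, conditionally on everything before the call.

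**(L)** If $x=\mathsf{Locate}_i(y,\tau,\gamma)$ and $g=\nabla F(x)$, then for every fixed $h\in\mathbb R^d$,
$$\mathbb E\big[\langle g-h,\ x-y+\tau h\rangle+\tfrac\tau2\|g-h\|^2\big]\le\tau\gamma^2.$$

**(E)** $\mathsf{Estimate}_i(y,\tau,\gamma)=\nabla F_\tau(y)+e+\zeta$, where $\mathbb E\|e\|^2\le\gamma^2$. The vector $\zeta\sim\mathcal N(0,\nu^2I)$ is a predetermined linear combination of noise vectors drawn during the call, and $\psi(\tau\nu)\le\tau\gamma^2$.

We do not require $e$ and $\zeta$ to be independent.

The lemma implies the risk bound. By convexity, the output satisfies
$$F(x)-F(\theta_\star)\le\langle g,x\rangle+R\|g\|\le\langle g,x\rangle+\tfrac\tau2\|g\|^2+\tfrac{R^2}{2\tau}.$$
By (L) with $y=h=0$, the expectation is at most $\tau\gamma^2+R^2/(2\tau)=3\alpha/4$.

### B.2 Part 2: The Invariant for Locate

If $\gamma\ge G$, then $x=y$. The expression in (L) equals $\frac\tau2(\|g\|^2-\|h\|^2)\le\tau\gamma^2$.

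Otherwise, assume (E) for the $J$ inner calls, with errors $e_j,\zeta_j$ and standard deviations $\nu_j$. Put
$$\eta_j=\tau_j-\tau_{j+1},\qquad h_j=\nabla F_{\tau_j}(y_j),\qquad\Gamma=\textstyle\sum_j\gamma_j\le\gamma/6.$$
Then $\sum_j\eta_j=\tau$ and $h_{J+1}=g$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**The envelope gradient barely moves:** The function $F_{\tau_{j+1}}$ is $1/\eta_j$-smooth. For $j<J$ this holds because $\eta_j=\tau_{j+1}$. For $j=J$ it holds because every call has $\tau\le R^2/\alpha$, so that $\eta_J=\tau_J\le1/L$.

We have $y_{j+1}=(y_j-\eta_jh_j)-\eta_j\zeta_j-\eta_je_j$. By (5), the gradient of $F_{\tau_{j+1}}$ at the point in parentheses is $h_j$. The vector $\zeta_j$ is independent of $y_j$. Since $\eta_j\le\tau_j$, (E) gives $\psi(\eta_j\nu_j)\le\eta_j\gamma_j^2$. Applying (6) to $\zeta_j$ and smoothness to $e_j$ yields
$$\|h_{j+1}-h_j\|_{L^2}\le(\sqrt2+1)\gamma_j\le3\gamma_j.$$

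Let $u=y-\tau h_1$, so that $\nabla F(u)=h_1$. Then $x=u+\xi+\Delta$, where
$$\xi=-\sum_j\eta_j\zeta_j,\qquad\Delta=-\sum_j\eta_j(h_j-h_1+e_j).$$
The triangle inequality gives
$$\|g-h_1\|_{L^2}\le3\Gamma,\qquad\|\Delta\|_{L^2}\le3\tau\Gamma.\tag{7}$$

**The noise is weakly aligned with the gradient:** The $\zeta_j$ are independent, so $\xi\sim\mathcal N(0,s^2I)$ with $s^2=\sum_j\eta_j^2\nu_j^2$. By (4), $\psi(2s)\le4\sum_j\eta_j\gamma_j^2\le4\tau\Gamma^2$. Using convexity twice,
$$F(u+2\xi)\ge F(x)+\langle g,\xi-\Delta\rangle\ge F(u)+\langle h_1,\xi+\Delta\rangle+\langle g,\xi-\Delta\rangle.$$
Taking expectations and using (7),
$$\mathbb E\langle g,\xi\rangle\le\psi(2s)+\mathbb E\langle g-h_1,\Delta\rangle\le13\tau\Gamma^2.$$

**Combining the bounds:** Let $r=\Delta+\tau(g-h_1)$, so that $\|r\|_{L^2}\le6\tau\Gamma$. We have $x-y+\tau h=\xi+r-\tau(g-h)$. The expression in (L) therefore equals
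$$\langle g-h,\xi\rangle+\langle g-h,r\rangle-\tfrac\tau2\|g-h\|^2\le\langle g-h,\xi\rangle+\tfrac1{2\tau}\|r\|^2.$$
Its expectation is at most $(13+18)\tau\Gamma^2\le\tau\gamma^2$. This proves (L).

### B.3 Part 3: The Invariant for Estimate

Assume (L) for the inner calls. Let $h=\nabla F_\tau(y)$ and $u=y-\tau h$. Define the convex function
$$D(x)=F(x)-F(u)-\langle h,x-u\rangle\ge0.$$

Write $\mathsf{Grad}(x_t,b)=h+d_t+\varepsilon_t+\frac{\sigma G}bw_t$, where $d_t=\nabla D(x_t)$. Given $x_t$ and the past, the sampling error $\varepsilon_t$ has mean zero and second moment at most $G^2/b$. Set
$$A_t=\frac{t(t+1)}2,\qquad S_t=\sum_{k\le t}k(d_k+\varepsilon_k),\qquad\Xi_t=\frac{\sigma G}b\sum_{k\le t}kw_k.$$
Then $\lambda_t=t/A_t$, $1-\lambda_t=A_{t-1}/A_t$, and $A_tp_t=A_th+S_t+\Xi_t$. We take $e=S_T/A_T$ and $\zeta=\Xi_T/A_T$.

**The Gaussian part:** Let $\bar\nu=2\sigma G/(b\sqrt T)$. By (1) and the choice of $b$,
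$$\psi(\tau\bar\nu)\le\tau\gamma^2\big(\tfrac1{64}+\tfrac1{72}\big)\le\tfrac1{32}\tau\gamma^2.$$
Since $\sum_{k\le t}k^2\le4A_t^2/t$, the coordinates of $\Xi_t/A_t$ and $\Xi_{t-1}/A_t$ have standard deviation at most $\bar\nu\sqrt{T/t}$. This proves the claim about $\zeta$. By (4), the point $v_t=u-\tau\Xi_{t-1}/A_t$ also satisfies
$$t\,\mathbb ED(v_t)\le t\lceil T/t\rceil\,\psi(\tau\bar\nu)\le\tfrac1{16}T\tau\gamma^2.\tag{8}$$

**The remaining error:** Substituting for $p_{t-1}$ in the definition of $\hat y_t$ gives
$$(1-\lambda_t)x_{t-1}+\lambda_tv_t=\hat y_t-\lambda_t^2\tau h+\lambda_t\tau S_{t-1}/A_t.$$
Convexity of $D$ then implies
$$D(x_t)\le(1-\lambda_t)D(x_{t-1})+\lambda_tD(v_t)+\langle d_t,\ x_t-\hat y_t+\lambda_t^2\tau h\rangle-\frac{\lambda_t\tau}{A_t}\langle d_t,S_{t-1}\rangle.$$
By (L), the third term has expectation at most $\lambda_t^2\tau\big(T\gamma^2/16-\frac12\mathbb E\|d_t\|^2\big)$. Also,
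$$t^2\mathbb E\|d_t\|^2+2t\,\mathbb E\langle d_t,S_{t-1}\rangle\ge\mathbb E\|S_t\|^2-\mathbb E\|S_{t-1}\|^2-t^2G^2/b.$$

Define $\Phi_t=A_t\mathbb ED(x_t)+\frac\tau{2A_t}\mathbb E\|S_t\|^2$, with $\Phi_0=0$. Multiply the convexity inequality by $A_t$ and take expectations. Since $A_t$ is increasing and $S_0=0$, we obtain
$$\Phi_t-\Phi_{t-1}\le t\,\mathbb ED(v_t)+\frac{t^2\tau}{A_t}\Big(\frac{T\gamma^2}{16}+\frac{G^2}{2b}\Big)\le T\tau\gamma^2\Big(\frac1{16}+\frac18+\frac1{16}\Big).$$
The last step uses (8), $t^2\le2A_t$ and $G^2/b\le T\gamma^2/16$.

Summing gives $\Phi_T\le T^2\tau\gamma^2/4$. Since $D\ge0$, we conclude that $\mathbb E\|e\|^2\le2\Phi_T/(\tau A_T)\le\gamma^2$. This proves (E).

### B.4 Part 4: Counting the Examples

Fix an integer $T_0\ge2^{12}$ such that $3840\ln(T+1)\le T^{1/4}$ for all $T\ge T_0$. Let $T_{i+1}=\min\{\lceil T_i^{5/4}\rceil,T_{\max}\}$, where
$$T_{\max}=\infty\ \text{ if }W=0,\qquad T_{\max}=\big\lceil T_0(48J^2)^4e^{\sqrt{\ell\ln\ell}}\big\rceil\ \text{ if }W>0.$$

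To a call with parameters $(\tau,\gamma)$, assign the costs $X=G^2/\gamma^2$ and $Y=\sigma G\sqrt{\Lambda\tau}/\gamma$. Say that a call of $\mathsf{Locate}$ is *active* if $\gamma<G$. Let $X^{(i)},Y^{(i)}$ be the total costs of the active calls of $\mathsf{Locate}_i$. Then $X^{(0)}=4N^2$ and $Y^{(0)}=2\sigma N\sqrt K$.

**One level:** Inside an active call with costs $X,Y$, the $J$ calls of $\mathsf{Estimate}$ have costs satisfying
$$\sum_jX_j\le144J^5X,\qquad\sum_jY_j\le6Y\sum_{j\ge1}j(j+1)2^{(1-j)/2}\le480Y.$$
The $j$-th of them has $T\le17X_j$. The number of examples it draws directly is therefore
$$Tb\le33X_j+\sqrt{T_i}\,(128\sigma WX_j+12Y_j).$$
Summing over the tree,
$$n\le C\sum_i\Big(\sqrt{T_i}\,Y^{(i)}+J^5\big(1+\sigma W\sqrt{T_i}\big)X^{(i)}\Big).\tag{9}$$

**Passing to the next level:** If a call of $\mathsf{Estimate}_i$ has $T<T_i$, none of its children is active. Otherwise, its children have total costs $16X_j$ and at most $8Y_j\ln(T_i+1)/\sqrt{T_i}$. Hence
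$$X^{(i+1)}\le2304J^5X^{(i)},\qquad Y^{(i+1)}\le T_i^{-1/4}Y^{(i)}.$$
It follows that $\sqrt{T_{i+1}}\,Y^{(i+1)}\le\sqrt2\,T_i^{3/8}Y^{(i)}\le\frac12\sqrt{T_i}\,Y^{(i)}$. The $Y$ terms in (9) thus sum to at most $C\sigma N\sqrt K$.

**Depth:** The tolerance of an active call at level $i+1$ is at least $\sqrt{T_i}/(48J^2)$ times that of the enclosing call of $\mathsf{Locate}_i$. An active call at level $k$ therefore requires
$$\prod_{i<k}\frac{\sqrt{T_i}}{48J^2}<2N.$$
Recall that $J=O(\ell)$.

If $W=0$, then $\ln T_i\ge(5/4)^i$, so $k=O(\ln\ell)$. The $X$ terms in (9) total at most $(CJ^5)^{O(\ln\ell)}N^2\le e^{C\ln^2\ell}N^2$.

If $W>0$, then $T_i=T_{\max}$ after $O(\ln\ell)$ levels. Every later factor in the product is at least $T_{\max}^{1/4}$, so $k=O(\sqrt{\ell/\ln\ell})$. The $X$ terms total at most
$$\sqrt{T_{\max}}\,(CJ^5)^{O(\sqrt{\ell/\ln\ell})}(1+\sigma W)N^2\le e^{C\sqrt{\ell\ln\ell}}(1+\sigma W)N^2.$$
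This proves Theorem 2.1. ∎

## C Proofs of the Lower Bounds

### C.1 Every Optimizer Is Oblivious in High Dimension

Take a *base problem* on $\mathbb R^M$, with loss $\bar f$ and risk $\bar F$. Embed it as $f(\theta;z)=\bar f(V^\top\theta;z)$, where $V\in\mathbb R^{d\times M}$ is a uniformly random matrix with orthonormal columns. The embedding preserves $G$, $R$, and membership in $\mathcal S(\Lambda)$ or $\mathcal A(m)$.

Pad the method with empty batches so that it has a fixed number $T\le n$ of rounds. Call its output $\theta_{T+1}$, and define
$$u_t=V^\top\theta_t,\qquad a_t=\frac1{\sigma C_t}\sum_{z\in\mathcal B_t}\mathsf{clip}\big(\nabla\bar f(u_t;z),C_t\big).\tag{10}$$
Each example contributes a vector of norm at most $1/\sigma$ to $a_t$. Up to a known scale factor, the $t$-th response is $Y_t=Va_t+w_t$.

**Lemma C.1.** Suppose $d$ exceeds a fixed polynomial in $n$, $M$ and $1/\sigma$. Then the law of $u_{T+1}$ is within total variation $0.01$ of its law in an *ideal process* of the following form.

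A random *schedule* is drawn, independently of the data, from a law that does not depend on the base problem. It determines all $b_t$ and $C_t$, as well as scalars $c_{t,i}$ and $s_t\ge0$ with $\sum_{i<t}c_{t,i}^2\le s_t^2$. Then
$$u_t=\sum_{i<t}c_{t,i}a_i+\chi_t,$$
with $a_i$ computed from $u_i$ as in (10). Given the schedule and the data, each $\chi_t$ has law $\mathcal N(0,s_t^2I_M)$.

*Proof.* Condition on the data and on the method's random seed. Let $q=2T+1$. Apply Gram–Schmidt to $\theta_1,Y_1,\dots,\theta_T,Y_T,\theta_{T+1}$, choosing a new direction by a fixed rule whenever a vector lies in the current span. This gives a matrix $O\in\mathbb R^{d\times q}$ with orthonormal columns that depends only on $Y=(Y_t)$.

Let $Z=\sqrt d\,V^\top O$, with columns $Z_1,\dots,Z_q$. Let $r_t=O^\top Y_t-\sqrt d\,e_{2t}$. Then
$$u_t=ZO^\top\theta_t/\sqrt d,\qquad V^\top Y_t=Z_{2t}+Zr_t/\sqrt d.$$
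In particular, $u_t$ and $a_t$ depend only on $Y$ and $Z_1,\dots,Z_{2t-1}$.

**The two densities:** Consider the reference law under which $Y$ is standard Gaussian and independent of $V$. Under it, $Z$ is independent of $Y$. It has the density $\varphi_d$ of $\sqrt d$ times an $M\times q$ block of a Haar orthogonal matrix.

The true law has likelihood ratio $\exp\big(\sum_t[\langle a_t,V^\top Y_t\rangle-\|a_t\|^2/2]\big)$ with respect to the reference. Relative to Gaussian measure on $Y$ and Lebesgue measure on $Z$, its density is thus
$$\pi_{\rm true}=\varphi_d(Z)\exp\Big(\sum_t\big[\langle a_t,Z_{2t}+Zr_t/\sqrt d\rangle-\tfrac12\|a_t\|^2\big]\Big).$$
With $\varphi$ the standard Gaussian density, define
$$\pi_{\rm ideal}=\varphi(Z)\exp\Big(\sum_t\big[\langle a_t,Z_{2t}\rangle-\tfrac12\|a_t\|^2\big]\Big).$$
Under $\pi_{\rm ideal}$, $Y$ is standard Gaussian. Given $Y$, the vectors $Z_{2t-1}$ and $Z_{2t}-a_t$ are i.i.d. standard Gaussian. This is an ideal process. Its schedule is $Y$ together with the seed, with $c_{t,i}=(O^\top\theta_t)_{2i}/\sqrt d$ and $s_t=\|\theta_t\|/\sqrt d$.

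**Comparing them:** Let $k=M+q+1<d$. The Haar block density (Eaton, 1989, Ch. 7) is
$$\varphi_d(Z)=\kappa\,(2\pi)^{-Mq/2}\det(I-Z^\top Z/d)^{(d-k)/2}\quad\text{on }\{Z^\top Z\prec dI\},$$
where $\kappa$ is a normalizing constant. Using $\ln(1-x)\le-x$ and integrating gives $\kappa\ge(1-k/d)^{Mq/2}$. Using $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$ gives
$$\varphi_d(Z)\ge\kappa\,\varphi(Z)\,e^{-\|Z\|_F^4/(2d)}\quad\text{when }\|Z\|_F^2\le d/2.$$

We always have $\sum_t\|a_t\|\le n/\sigma$. Under $\pi_{\rm ideal}$, this gives $\mathbb E\|Z\|_F^2\le2Mq+2n^2/\sigma^2$. The vector $r_t$ consists of $2t-1$ standard Gaussians, one entry $U-\sqrt d$, and zeros, where $U^2$ is chi-squared with $d-2t+1$ degrees of freedom. Since $\mathbb E(U-\sqrt d)^2\le\mathbb E(U^2-d)^2/d\le2+q$, we have $\mathbb E\|r_t\|^2\le3q$.

Let $H=C(Mq+q^2+n^2/\sigma^2)$. By Markov's inequality, $\|Z\|_F^2+\sum_t\|r_t\|^2\le H$ with ideal probability at least $0.995$. On this event,
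$$\frac{\pi_{\rm true}}{\pi_{\rm ideal}}\ge\Big(1-\frac kd\Big)^{Mq/2}\exp\Big(-\frac{H^2}{2d}-\frac{nH}{\sigma\sqrt d}\Big)\ge0.995$$
for polynomially large $d$. The total variation bound follows. ∎

Say that a run *fails* if $\bar F(u_{T+1})-\min\bar F\ge100\alpha$. By Markov's inequality and Lemma C.1, an accurate method has ideal failure probability at most $0.02$ on each base problem in the class.

From now on we work in the ideal process. We write the output as $u=\sum_tc_ta_t+\chi$, and put $s=s_{T+1}$, so that $\sum_tc_t^2\le s^2$.

### C.2 Proof of the Lower Bound in Theorem 3.1

We use three base problems. The schedule has the same law in all three.

**Part 1: The output carries little noise.** Let
$$s_0=64R/\sqrt K,\qquad v=\lceil(\Lambda s_0/G)^2\rceil,\qquad r=G\sqrt v/\Lambda\ge s_0,\qquad M=2nv.$$
An example is a uniformly random $v$-subset $S\subseteq[M]$, with loss $\frac G{\sqrt v}\sum_{j\in S}\sqrt{r^2+u_j^2}$. This loss is $G$-Lipschitz. The risk is $\frac{G\sqrt v}M\sum_j\sqrt{r^2+u_j^2}$, which has minimizer $0$ and Hessian trace at most $G\sqrt v/r=\Lambda$.

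At least $M/2$ coordinates appear in no example. Given the schedule and the data, these coordinates of $u$ are i.i.d. $\mathcal N(0,s^2)$. If $s>s_0$, then with probability at least $1/2$, at least half of them have $|u_j|\ge s_0/2$. The excess risk is then at least
$$\frac{G\sqrt v}4\cdot\frac{s_0^2}{10r}=\frac{\Lambda s_0^2}{40}\ge100\alpha.$$
Hence $\mathbb P(s>s_0)\le0.04$.

**Part 2: The batches are large.** Let $M=1$ and $p=1000/N$. The loss is $G\sqrt{R^2+(u-R)^2}$ with probability $p$, and zero otherwise. The risk has second derivative at most $pG/R\le\Lambda$. The run fails if $|u|\le R/2$.

Fix a schedule with $s\le s_0$, and note that $s_0\le R/8$ because $K\ge C$. By Chebyshev's inequality, $|\chi|\le R/4$ with probability at least $3/4$. Moreover,
$$\mathbb E\Big|\sum_tc_ta_t\Big|\le\frac p\sigma\sum_t|c_t|b_t\le\frac{ps_0}\sigma\Big(\sum_tb_t^2\Big)^{1/2}.$$
Suppose the right side is at most $R/16$. By Markov's inequality, the run then fails with conditional probability at least $1/2$. By Part 1, it fails with overall probability at least $0.48$, a contradiction. This proves the first inequality in (2). In particular, $T\ge1$.

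**Part 3: There are many rounds.** We use a smoothed version of the staggered maximum of Nemirovski and Yudin (1983). Let $\ell'=\ln(40nK)$ and $k=\lfloor\sqrt{K/(1600\ell')}\rfloor$. If $k=0$, the claim follows from $T\ge1$. Otherwise let $M=k$ and
$$r=\frac R{2\sqrt k},\qquad\delta=\frac rk,\qquad u^\star_j=r+j\delta,\qquad\epsilon=\frac\delta{2\ell'},\qquad p=\frac{400\sqrt k}N.$$
We have $\|u^\star\|\le R$, and $p\le1$ because $K\le cN^4$.

With probability $1-p$ the loss is zero. Otherwise it is $G\max_{j,\pm}\{\pm(u_j-u_j^\star)+\epsilon\Gamma_{j,\pm}\}$, where the $\Gamma_{j,\pm}$ are independent standard Gumbel variables. Up to an additive constant,
$$\bar F(u)=pG\epsilon\,\ln\sum_j2\cosh\big((u_j-u_j^\star)/\epsilon\big).$$
Its minimizer is $u^\star$, and its Hessian trace is at most $pG/\epsilon=1600k^2\ell'\alpha/R^2\le\Lambda$. If $\|u-u^\star\|_\infty\ge r$, the excess risk is at least $pG(r-\epsilon\ln(2k))\ge pGr/2=100\alpha$.

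Since $\mathbb P(|\Gamma_{j,\pm}|>\ell')\le2e^{-\ell'}$, with probability at least $0.9$ every Gumbel variable in the data satisfies $|\epsilon\Gamma_{j,\pm}|\le\delta/2$.

Each nonzero gradient is $\pm Ge_j$ for some $j$, and we say that it *touches* $j$. Let $B_{t,j}=|\chi_{t,j}-u_j^\star|$. A coordinate untouched before round $t$ has $u_{t,j}=\chi_{t,j}$. On the Gumbel event, any two coordinates $j,j'$ first touched in round $t$ therefore satisfy $|B_{t,j}-B_{t,j'}|\le\delta$.

We bound the number of such near-ties conditionally on the schedule alone. For fixed $t$, the $\chi_{t,j}$ are i.i.d. and the $u_j^\star$ are spaced $\delta$ apart. So every interval $I$ of length $2\delta$ satisfies $\sum_j\mathbb P(B_{t,j}\in I)\le6$. By independence, the probability that at least $\mu$ of the other values lie within $\delta$ of $B_{t,j}$ is at most $6^\mu/\mu!$.

Take $\mu=\lceil C\ell'\rceil$ and a union bound over $t$ and $j$. Together with the Gumbel event, this shows that with probability at least $0.8$, every round touches at most $\mu$ new coordinates.

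With probability at least $1/2$, at least $k/2$ coordinates of the output noise $\chi$ are nonpositive. If $T\mu<k/2$, then with probability at least $0.3$ one of them is never touched, and the run fails. Hence $T\ge k/(2\mu)$, which is the second inequality in (2).

**Conclusion:** For a constant batch size, $n^2\ge T\sum_tb_t^2$. We may assume $n\le\sigma N^4$, so that $\ell'=O(\ln(\sigma N))$. Multiplying the two inequalities in (2) finishes the proof. ∎

### C.3 Proof of the Lower Bound in Theorem 3.2

We may assume $n\le\sigma N^3$. Let $k=\lfloor(N/200)^2\rfloor$, $r=R/\sqrt k$ and $M=4(n+k)$. Let $u^\star$ equal $r$ on the first $k$ coordinates and zero elsewhere.

Every example has the loss $G\|u-u^\star\|_\infty$, which has $2M\le m$ affine pieces. Its subgradient is $\pm Ge_j$ for the first maximizing coordinate $j$. Thus $a_t$ is supported on a single coordinate $j_t$, and $\|a_t\|\le b_t/\sigma$.

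For $N\ge C$, the following three events have a common outcome.

1. $\|u-u^\star\|_\infty<r/2$. This has probability at least $0.98$, since $Gr/2\ge100\alpha$.
2. More than $n+k$ coordinates have $|\chi_j|\ge s/2$. This has probability at least $0.9$, by Chebyshev's inequality.
3. The set $\mathcal I=\{j\le k:\chi_j\le0\}$ has size at least $k/4$. This also has probability at least $0.9$.

Fix such an outcome. At most $n$ coordinates occur among the $j_t$. By event 2, some $j>k$ therefore has $|u_j|=|\chi_j|\ge s/2$. Event 1 then gives $s<r$.

Let $n_j=\sum_{t:j_t=j}b_t$. For each $j\in\mathcal I$, event 1 forces $\sum_{t:j_t=j}|c_t|b_t/\sigma\ge r/2$. So some round with $j_t=j$ has $|c_t|\ge\sigma r/(2n_j)$. These rounds are distinct, and $\sum_jn_j\le n$. By Jensen's inequality,
$$r^2>s^2\ge\sum_{j\in\mathcal I}\frac{\sigma^2r^2}{4n_j^2}\ge\frac{\sigma^2r^2|\mathcal I|^3}{4n^2}.$$
Hence $n\ge\sigma k^{3/2}/16\ge c\sigma N^3$. ∎

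## D The Upper Bound at a Constant Batch Size

We use the accelerated method of Lan (2012). Let $\tau=4R^2/\alpha$, $T=\lceil\sqrt{8K}\rceil$ and $\eta=\tau/T^2$. Keep the notation $A_t$, $\lambda_t$ and $\Xi_t$ from §B.3, and put $\nu=\sigma G/b$. Starting from $x_0=q_0=0$, iterate
$$y_t=(1-\lambda_t)x_{t-1}+\lambda_tq_{t-1},\qquad q_t=q_{t-1}-\eta t\,\mathsf{Grad}(y_t,b),\qquad x_t=(1-\lambda_t)x_{t-1}+\lambda_tq_t.$$

The move from $y_t$ to $x_t$ is a noisy gradient step of size $\kappa_t=\eta t^2/A_t\le2\eta\le1/\Lambda$. Let $g_t=\nabla F(y_t)$. Smoothness and (1) give
$$\mathbb EF(x_t)\le\mathbb EF(y_t)-\frac{\kappa_t}2\mathbb E\|g_t\|^2+\frac{\kappa_tG^2}{2b}+\frac{\Lambda\kappa_t^2\nu^2}2.$$

Compare with the moving point $v_t=\theta_\star-\eta\Xi_t$. By convexity,
$$A_tF(y_t)\le A_{t-1}F(x_{t-1})+tF(v_{t-1})+t\langle g_t,q_{t-1}-v_{t-1}\rangle.$$
The privacy noise cancels in the update of $q_t-v_t$, so
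$$\mathbb E\|q_t-v_t\|^2\le\mathbb E\|q_{t-1}-v_{t-1}\|^2-2\eta t\,\mathbb E\langle g_t,q_{t-1}-v_{t-1}\rangle+\eta^2t^2\big(\mathbb E\|g_t\|^2+G^2/b\big).$$
Also, (1) gives $\mathbb EF(v_{t-1})-F(\theta_\star)\le\Lambda\eta^2\nu^2t^3/6$.

Combining these inequalities, the potential
$$A_t\big(\mathbb EF(x_t)-F(\theta_\star)\big)+\frac1{2\eta}\mathbb E\|q_t-v_t\|^2$$
increases in step $t$ by at most $\eta t^2G^2/b+2\Lambda\eta^2\nu^2t^4$. Sum over $t$, divide by $A_T\ge T^2/2$, and write $n=bT$. This gives
$$\mathbb EF(x_T)-F(\theta_\star)\le\alpha\Big(\frac14+\frac{8N^2}n+\frac{64\sigma^2N^2KT}{n^2}\Big).$$
Since $T=O(\sqrt K)$ and $\sigma\ge1$, some integer $b$ makes this at most $\alpha$ with $n\le C(N^2+\sigma NK^{3/4})$. This completes the proof of Theorem 3.1. ∎
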